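# The Memory Cost of Approximate Alarm Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Alarm clustering condenses the output of an intrusion detection system by finding $k$ alarms that lie close to a common generalization. The problem is NP-complete, and the heuristic proposed for it carries no guarantee. This paper determines what a guarantee costs when the alarm log is scanned a fixed number of times, at least twice. For $m$ alarms with $n$ attributes and tree taxonomies of height $h$, the worst-case memory needed for approximation ratio $1+\varepsilon$ is

$$\min\Big\{m,\ \frac mk\,b^{\,n}\Big\},\qquad b=\sup_{0<z<1}\Big(1+(1-z)\sum_{j=1}^h z^{\varepsilon j}\Big),$$

up to factors polynomial in $n$ and $h$ and logarithmic in the input size. The base $b$ equals $h+1$ for $\varepsilon=0$ and tends to $1+1/\varepsilon$ for tall taxonomies. The lower bound holds for all randomized algorithms, without complexity assumptions, when $k\le m/2$ and $k$ exceeds a constant multiple of $n\log(h+1)$. Under the Strong Exponential Time Hypothesis, the base $h+1$ is also optimal for the running time of exact algorithms.

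## 1. Introduction

Intrusion detection systems raise far more alarms than their operators can inspect, and most of these alarms have one of a few root causes. To expose the root causes, K. Julisch introduced *alarm clustering* [12]. Every alarm attribute has a taxonomy, and the task is to find a large set of alarms whose average distance to their common generalization is small. Julisch proved this problem NP-complete and proposed a variant of attribute-oriented induction (AOI) [8]. His algorithm repeatedly selects an attribute and generalizes it by one level, until enough alarms coincide. He left open how the selection heuristic affects the result.

We ask how good any selection heuristic can be. More generally, we consider every algorithm that scans the log a few times and keeps a summary of it. The answer is that, in the worst case, little can be gained over two simple strategies: storing the log, and generalizing at random.

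As an example, consider seven attributes with balanced taxonomies of height four. There are $5^7=78125$ ways to choose a level for each attribute. Suppose that AOI selects attributes at random, favoring those that it has already generalized. We show that one run is within a factor two of the optimum with probability at least $1/64$. Thus, 300 runs succeed with probability above 99%, on every log and for every height. For ratio $1+\varepsilon$ and $n$ attributes, the probability is at least $(1+1/\varepsilon)^{-(n-1)}$. Our lower bound shows that this exponential decay is unavoidable for tall taxonomies and small summaries.

This paper makes four contributions. First, we prove a memory lower bound for every ratio and every height. Second, we match it, up to polynomial factors, by a two-pass algorithm for arbitrary tree taxonomies. Third, for balanced taxonomies and ratios of two or more, we determine how much memory is saved if clusters may be slightly too small. Finally, we show that exhaustive search is essentially optimal for the exact problem, even with unlimited memory, unless the Strong Exponential Time Hypothesis fails.

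### 1.1. Related Work

Julisch's papers [12, 13] establish NP-completeness and evaluate the heuristic on operational data. We are not aware of an earlier trade-off between memory and approximation ratio for alarm clustering.

In the data stream community, G. Cormode et al. studied the related problem of hierarchical heavy hitters [3]. M. Mitzenmacher et al. solve it with one frequency summary for each combination of levels [15]. With a second pass, their method solves alarm clustering exactly for balanced taxonomies, using about $(m/k)(h+1)^n$ counters. J. Hershberger et al. prove lower bounds for estimating the discounted counts of hierarchical heavy hitters [9]. G. Cormode, C. Dickens, and D. Woodruff prove $2^{\Omega(n)}$ bounds for summaries that answer queries about a set of attributes revealed after the scan [2]. Like us, they combine random codes with communication complexity. Neither lower bound concerns approximating the amount of generalization.

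The closest work is by B. C. Esmer et al. on approximate brute-force search [5, 6]. They show that approximating the smallest set of a monotone family within $\beta$ takes about $\mathrm{brute}(\beta)^n$ membership queries, where $\mathrm{brute}(\beta)=1+(\beta-1)^{\beta-1}/\beta^\beta$. This is our base for $h=1$. We obtain the base for every height, and our lower bound applies to algorithms that read the entire input.

Several of our tools are borrowed. Reductions from multi-party set disjointness go back to N. Alon et al. [1]. Lemma 2 uses the pivotal-element argument of percolation theory [16]. The distribution in Lemma 3 is a truncated, discrete analogue of S. Verdú's optimal input for the exponential noise channel [17]. Appendix A uses the block encoding of M. Cygan et al. [4], from whose bound for Hitting Set the case $h=1$ of Theorem 2 can also be deduced.

### 1.2. Paper Overview

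Section 2 defines the model and states the main theorems. Section 3 presents the algorithms. Section 4 constructs the hard alarm logs and discusses their consequences. Section 5 concludes, and Appendix A proves the bound on running time.

## 2. A Framework for Approximate Clustering

This section restates the clustering problem, defines the algorithms that we consider, and introduces the base $b$.

### 2.1. Notation

We follow the definitions of [12]. Each attribute $A_i$, $i=1,\dots,n$, has a *taxonomy* $T_i$, which is a rooted tree of height at most $h\ge1$. We put $D:=nh$. An *alarm* consists of one node of each taxonomy. We write $a\trianglelefteq c$, and say that $c$ *covers* $a$, if $c[A_i]$ equals $a[A_i]$ or is an ancestor of it for all $i$. In this case, the distance $\delta(a,c)$ is the sum of the $n$ tree distances.

A *log* $\mathcal L$ is a multiset of alarms. (Equal alarms can be told apart by identifiers, which we do not count as attributes.) The *cover* of $C\subseteq\mathcal L$ is the most specific alarm that covers all of $C$. The *dissipation* $\Delta(C)$ is the average distance from the members of $C$ to their cover. We write $k$ for the parameter *min_size* of [12], and $\mathrm{OPT}$ for the least dissipation of a set of at least $k$ alarms.

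Clusters are reported as generalized alarms. Let $\mathcal L(c)$ consist of the alarms of $\mathcal L$ that $c$ covers. We call $c$ *frequent* if $|\mathcal L(c)|\ge k$. Its *cost* is then the average of the $k$ smallest distances $\delta(a,c)$, $a\in\mathcal L(c)$. These $k$ alarms have dissipation at most the cost of $c$. Conversely, if $|C|\ge k$, then the cover of $C$ has cost at most $\Delta(C)$. Hence, $\mathrm{OPT}$ is also the least cost of a frequent alarm.

An instance is *balanced* if, in each taxonomy, all values of the log have the same depth. Then all members of $\mathcal L(c)$ have the same distance to $c$, which we call the *level* of $c$. The cost of a frequent alarm is its level.

Finally, let $V:=\{0,\dots,h\}^n$. For $x,y\in V$, we write $|x|:=\sum_i x_i$, and $x\le y$ is meant coordinatewise. The alarm $a{\uparrow}y$ results from generalizing each $a[A_i]$ by $y_i$ steps, stopping at the root.

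### 2.2. Scanning Algorithms

Throughout, $\varepsilon\ge0$ and $\alpha:=1+\varepsilon$.

**Definition 1 (Approximate Clustering Problem)** *An $\varepsilon$-solution is a frequent alarm of cost at most $\alpha\cdot\mathrm{OPT}$. A scanning algorithm is given the taxonomies and the numbers $m$, $k$, and $\varepsilon$ for free. It makes $p$ sequential passes over an arbitrarily ordered log of at least $k$ and at most $m$ alarms. It solves the problem if, on every such log, it returns an $\varepsilon$-solution with probability at least $2/3$.*

Only the memory kept from one alarm to the next is counted. A *word* holds one attribute value or one counter, and so has $O(\log(m+\max_i|T_i|))$ bits.

On balanced instances, the heuristic of [12] can be run as a scanning algorithm. It chooses an attribute by the count of its most frequent current value, and counts below $k$ need not be known precisely. In two passes, the method of J. Misra and D. Gries [14] finds all counts of at least $k$ on each level of each taxonomy. This determines the sequence of generalizations. Two further passes find the first step of the sequence at which an alarm is frequent. Altogether, $O(nD\,m/k)$ words suffice.

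### 2.3. The Cost of a Guarantee

For $0<z<1$, we define

$$B(z):=1+(1-z)\sum_{j=1}^h z^{\varepsilon j},\qquad b=b(\varepsilon,h):=\sup_{0<z<1}B(z).\tag{1}$$

Table 1 lists some values. We also put

$$M:=\min\{m,\ (m/k)\,b^n\},\qquad K:=\lceil n\log_2(h+1)\rceil+1.$$

Note that $2\le K\le 2D$.

**Table 1. The base $b(\varepsilon,h)$, rounded.**

| Ratio | $h=1$ | $h=2$ | $h=4$ | $h\to\infty$ |
|---|---|---|---|---|
| 1 | 2 | 3 | 5 | $\infty$ |
| 1.1 | 1.72 | 2.29 | 3.18 | 11 |
| 1.5 | 1.38 | 1.62 | 1.91 | 3 |
| 2 | 1.25 | 1.38 | 1.53 | 2 |

**Theorem 1** *The following statements hold with absolute constants.*

*(a) For all taxonomies of height at most $h$, the approximate clustering problem can be solved with two passes and $O(nD^3M)$ words.*

*(b) If $4K\le k\le m/2$, then there are taxonomies of height $h$, with $O(mh^2)$ nodes each, for which every $p$-pass algorithm needs $\Omega\big(M/(pDK)\big)$ bits, even on balanced instances.*

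*Proof:* Part (a) is proved in Section 3.2, and part (b) in Section 4.2. □

The Strong Exponential Time Hypothesis (SETH) [10] states that there is no $\eta>0$ such that, for every fixed clause width, satisfiability on $v$ variables can be decided in time $O(2^{(1-\eta)v})$. Trying $a{\uparrow}y$ for all $a\in\mathcal L$ and $y\in V$ computes $\mathrm{OPT}$ in time $(h+1)^n$ times a polynomial. Under SETH, this base is optimal.

**Theorem 2** *Assume SETH, and fix $h\ge1$ and $0<\gamma<1$. No algorithm computes $\mathrm{OPT}$ in time $(h+1)^{(1-\gamma)n}(n|\mathcal L|)^{O(1)}$, even on balanced instances with binary taxonomies of height $h$ and $k\ge|\mathcal L|/2$.*

*Proof:* We reduce from satisfiability. The reduction is given in Appendix A. □

We will need two properties of the base.

**Lemma 1** *(i) If $\varepsilon>0$, then $b\le1+1/\varepsilon$. If, in addition, $h\ge(n/\varepsilon)\ln(n+1)$, then $b^n\ge e^{-2-\varepsilon}(1+1/\varepsilon)^n$. In particular, $b\to1+1/\varepsilon$ as $h\to\infty$.*

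*(ii) For $\theta\ge1$, we have $b(\varepsilon/\theta,h)\le\theta\,b(\varepsilon,h)$.*

*Proof:* (i) For $z=e^{-\lambda}$, we have $B(z)-1\le(1-e^{-\lambda})/(e^{\varepsilon\lambda}-1)\le1/\varepsilon$. For the lower bound, take $\lambda=1/n$. Then $1-z\ge e^{-1/n}/n$, and

$$\sum_{j=1}^h z^{\varepsilon j}\ge\int_1^{h+1}e^{-\varepsilon u/n}\,du\ge\frac n\varepsilon\, e^{-\varepsilon/n}\Big(1-\frac1{n+1}\Big)\ge\frac n\varepsilon\, e^{-(1+\varepsilon)/n}.$$

Thus, $B(z)\ge e^{-(2+\varepsilon)/n}(1+1/\varepsilon)$.

(ii) Put $u:=z^{1/\theta}$. Then $z^{\varepsilon j/\theta}=u^{\varepsilon j}$, and $1-z\le\theta(1-u)$ by Bernoulli's inequality. □

## 3. Algorithms for Approximate Clustering

We first give a selection rule for AOI that does not depend on the height or the ratio. We then exploit bounded height and remove the assumption of balance.

### 3.1. A Random Selection Rule

Let $y_i$ be the number of times that AOI has generalized $A_i$ so far. The *urn rule* is the following:

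> Among the attributes that have not reached their root, select $A_i$ with probability proportional to $1+y_i$.

As in [12], the algorithm stops as soon as one of the generalized alarms is frequent, and returns it.

**Theorem 3** *On every balanced instance and for every $\varepsilon>0$, AOI with the urn rule returns an $\varepsilon$-solution with probability at least $(1+1/\varepsilon)^{-(n-1)}$.*

*Proof:* For the analysis, we let attributes at their root be selected as well, still with weight $1+y_i$, and we continue forever. This only inserts idle steps and does not change the distribution of the output. The process is now Pólya's urn.

A sequence of $s$ selections with counts $y$ has probability $(n-1)!\prod_i y_i!/(n+s-1)!$, and there are $s!/\prod_i y_i!$ such sequences. Hence, after $s$ steps, $y$ is uniform among the nonnegative integer vectors of sum $s$.

Let $x$ be the vector of attribute levels of an optimal alarm, let $t:=|x|=\mathrm{OPT}$, and let $s:=\lfloor\alpha t\rfloor$. If $y\ge x$ after $s$ steps, then the algorithm has stopped by that time, at a level of at most $s$. Since $s+1>\alpha t$, this has probability

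$$\frac{\binom{s-t+n-1}{n-1}}{\binom{s+n-1}{n-1}}=\prod_{j=1}^{n-1}\Big(1-\frac t{s+j}\Big)\ge\Big(1-\frac1\alpha\Big)^{n-1}.\qquad\square$$

### 3.2. Taxonomies of Bounded Height

We draw a random vector $Y\in V$ as follows. Choose $w$ uniformly from $(0,1)$, and put $z:=w^{1/\alpha}$. Given $w$, choose the coordinates independently, with

$$\Pr[Y_i=j]=\frac{(1-w)z^{\varepsilon j}}{B(z)}\quad(0\le j<h),\qquad\Pr[Y_i=h]=\frac{z^{\varepsilon h}}{B(z)}.\tag{2}$$

These probabilities sum to one because $wz^{\varepsilon j}=z\cdot z^{\varepsilon(j+1)}$.

**Lemma 2** *For every $x\in V$ with $\alpha|x|<D$,*

$$\Pr\big[\,Y\ge x\text{ and }|Y|\le\alpha|x|\,\big]\ge\frac{b^{-n}}{11D^2}.$$

*Proof:* Let $t:=|x|$ and $s:=\lfloor\alpha t\rfloor$, so that $t\le s<D$. Let $u(y)$ be the number of coordinates of $y$ that are smaller than $h$, and put

$$G(w):=\sum_{y\in V:\ y\ge x,\ |y|=s}w^{s-t}(1-w)^{u(y)}.$$

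Given $w$, a vector $y$ with $|y|=s$ has probability $B(z)^{-n}z^{\varepsilon s}(1-w)^{u(y)}$. Moreover, $z^{\varepsilon s}=w^{s-t}z^{\alpha t-s}\ge w^{s-t+1}$. The probability in the lemma is therefore at least

$$b^{-n}\int_0^1 wG(w)\,dw.\tag{3}$$

To bound the integral, attach independent uniform marks $U_{ij}\in(0,1)$ to all pairs $(i,j)$ with $x_i<j\le h$. There are at most $D$ marks. Starting at $x_i$, let coordinate $i$ climb for as long as the next mark is at most $w$, and let $H_i(w)$ be the level that it reaches. For $x_i\le j\le h$, the event $H_i(w)=j$ has probability $w^{j-x_i}$, multiplied by $1-w$ if $j<h$.

As $w$ grows from 0 to 1, the sum $|H(w)|$ grows from $t$ to $D$. Let $W$ be the least $w$ with $|H(w)|>s$. Almost surely, the marks are distinct and $W$ is one of them.

Fix a pair $(i,j)$, and condition on $U_{ij}=w$. Suppose that $W=U_{ij}$. Then only coordinate $i$ moves at time $w$, and it moves from $j-1$ to $H_i(w)$. Define $y$ by $y_{i'}:=H_{i'}(w)$ for $i'\ne i$ and by $|y|=s$. Since the move crosses $s$, we have

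$$x_i\le j-1\le y_i<H_i(w)\le h.$$

In particular, $y$ occurs in the sum $G(w)$.

For a fixed such $y$, the event $H_i(w)>y_i$ requires $y_i-x_i$ marks other than $U_{ij}$ to be at most $w$. Together with the conditions on the other coordinates, this has probability $w^{s-t}(1-w)^{u(y)-1}$. Summing over $y$ and over the pairs $(i,j)$, we see that the density of $W$ is at most $D\,G(w)/(1-w)$. Consequently,

$$\int_0^1wG(w)\,dw\ge\frac{\mathbb E[W(1-W)]}D.$$

With probability at least $1/2$, all marks lie in $[1/(4D),\,1-1/(4D)]$, and then $W(1-W)\ge3/(16D)$. The integral in (3) is thus at least $3/(32D^2)\ge1/(11D^2)$. □

Figure 1 shows the resulting algorithm.

```
1: ε' := εn/(n+1);  τ := ⌈60 (n+1) D² bⁿ m/k⌉;
2: Pass 1: sample alarms a_1, ..., a_τ uniformly and independently;
3: for j := 1 to τ do {
4:     draw Y from distribution (2), with ε' in place of ε;
5:     c_j := a_j↑Y;
6: }
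7: c_0 := the alarm that consists of all roots;
8: Pass 2: for each c_j and each d ≤ D, count the alarms
           that c_j covers at distance d;
9: return a frequent c_j of least cost;
```
**Figure 1. Two-pass clustering algorithm.**

*Proof of Theorem 1(a):* If $M=m$, we store the log and solve the problem exactly. Otherwise, we use Figure 1, with reservoir sampling in line 2. The counters of line 8 determine the cost of each candidate, and the memory is $O(\tau D)=O(nD^3M)$ words.

Let $c^*$ be an optimal alarm. Call $a\in\mathcal L(c^*)$ *good* if $\delta(a,c^*)\le(1+1/n)\mathrm{OPT}$. By Markov's inequality, at least $k/(n+1)$ of the $k$ alarms nearest to $c^*$ are good.

For a good alarm $a$, let $x_i$ be the distance from $a[A_i]$ to $c^*[A_i]$. Suppose that $Y\ge x$ and $|Y|\le(1+\varepsilon')|x|$. Then $c:=a{\uparrow}Y$ covers $c^*$, and

$$\delta(c^*,c)\le|Y|-|x|\le\varepsilon'|x|\le\varepsilon\cdot\mathrm{OPT}.$$

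Hence, $c$ is an $\varepsilon$-solution.

If some good alarm has $(1+\varepsilon')|x|\ge D$, then this argument applies to $Y=(h,\dots,h)$, and $c_0$ is an $\varepsilon$-solution. Otherwise, Lemma 2 applies to all good alarms. Lemma 1(ii) gives $b(\varepsilon',h)^n\le e\,b^n$. Each of the $\tau$ independent trials therefore succeeds with probability at least

$$\frac k{(n+1)m}\cdot\frac{b^{-n}}{11eD^2}\ge\frac2\tau.$$

All of them fail with probability at most $e^{-2}<1/3$. □

## 4. Hard Alarm Logs

This section constructs logs in which many generalized alarms are almost frequent. These alarms are spread out, so that no permissible generalization can combine enough of them to become frequent. An algorithm must therefore find out which of them, if any, is frequent by itself.

### 4.1. Construction Setup

We begin with the level vectors.

**Lemma 3** *There are an integer $t\ge0$ with $\alpha t<D$ and a list $x^1,\dots,x^Q\in V$, possibly with repetitions, such that:*

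*(i) $Q\ge Kb^n/(24(D+1))$, and $|x^q|=t$ for all $q$;*

*(ii) every $y\in V$ with $|y|\le\alpha t$ satisfies $x^q\le y$ for fewer than $K$ indices $q$.*

*Proof:* Let $Q:=\max\{K-1,\ \lfloor Kb^n/(12(D+1))\rfloor\}$, which satisfies the bound in (i). If $Q=K-1$, we take $t=0$ and $Q$ zero vectors. So assume that $Q\ge K$.

Choose $z$ with $B(z)^n\ge b^n/2$. Put $\nu(0):=1$ and $\nu(j):=(1-z)z^{\varepsilon j}$ for $1\le j\le h$. Let $X\in V$ have independent coordinates with $\Pr[X_i=j]=\nu(j)/B(z)$. For every $v\in\{0,\dots,h\}$,

$$\sum_{j=0}^v\nu(j)z^{v-\alpha j}=z^v+(1-z)\sum_{j=1}^v z^{v-j}=1.$$

Multiplying over the coordinates, we obtain for every $y\in V$

$$\sum_{x\le y}\Pr[X=x]\;z^{|y|-\alpha|x|}=B(z)^{-n}.\tag{4}$$

Choose $t$ with $\Pr[|X|=t]\ge1/(D+1)$. If $|x|=t$ and $|y|\le\alpha t$, then the power of $z$ in (4) is at least one. For such $y$, it follows that

$$\Pr\big[X\le y\ \big|\ |X|=t\big]\le\pi:=2(D+1)\,b^{-n}.$$

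Draw $x^1,\dots,x^Q$ independently from this conditional distribution. Since $Q\pi\le K/6$, a fixed $y$ violates (ii) with probability at most

$$\binom QK\pi^K\le(e/6)^K<2^{-K}<(h+1)^{-n}.$$

By the union bound, some list satisfies (ii). Finally, the vector $(h,\dots,h)$ lies above all $Q\ge K$ members of the list, so (ii) implies $D>\alpha t$. □

Next, we define a taxonomy for $r$ root causes. Its leaves are strings $\ell(g,j)$ of length $h$, where $1\le g\le r$ and $0\le j\le h$:

- $\ell(g,0):=(2g,0,\dots,0)$.
- For $0<j<h$, the leaf $\ell(g,j)$ is $\ell(g,0)$ with the $j$-th symbol from the end changed to 1.
- $\ell(g,h):=(2g-1,0,\dots,0)$.

The nodes are the prefixes of these strings. Thus, $\ell(g,j)$ meets $\ell(g,0)$ exactly $j$ levels above the leaves, and leaves with different $g$ meet only at the root.

We use this taxonomy for every attribute. For $x\in V$, we put $a(g,x):=(\ell(g,x_1),\dots,\ell(g,x_n))$. Logs of such alarms are balanced, and the following facts are immediate:

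**(F1)** A generalized alarm of level less than $D$ covers alarms of at most one root cause $g$.

**(F2)** The alarms that cover $a(g,0)$ are the alarms $a(g,0){\uparrow}y$ with $y\in V$. Such an alarm has level $|y|$, and it covers $a(g,x)$ if and only if $x\le y$.

### 4.2. Results

We use the following theorem of A. Gronemeier [7] and T. S. Jayram [11]. Suppose that each of $K\ge2$ players holds a subset of a universe of size $U$. It is promised that either the sets are pairwise disjoint, or one element belongs to all of them and they are otherwise pairwise disjoint. Then every randomized protocol that distinguishes the two cases with error at most $1/3$ writes $\Omega(U/K)$ bits on a shared blackboard.

*Proof of Theorem 1(b):* Take the list of Lemma 3. Put $r:=\lfloor m/(2k)\rfloor$ and $Q':=\min\{Q,\lfloor k/2\rfloor\}$. The universe consists of the pairs $(g,q)$ with $1\le g\le r$ and $1\le q\le Q'$. The $K$ players build a log as follows:

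(1) For each $g$, the first player inserts $k-K$ copies of $a(g,0)$ and $K$ copies of $a(g,(h,\dots,h))$.

(2) In turn, each player inserts one copy of $a(g,x^q)$ for every pair $(g,q)$ in that player's set.

Each root cause contributes at least $k$ and at most $k+Q'+K\le2k$ alarms. Hence, the log has an admissible length.

Suppose that all players hold $(g,q)$. Then $a(g,0){\uparrow}x^q$ covers $k-K$ alarms from step 1 and at least $K$ alarms from step 2. Thus, $\mathrm{OPT}\le t$, and every $\varepsilon$-solution has level at most $\alpha t$.

Now suppose that the sets are pairwise disjoint, and let $c$ have level at most $\alpha t<D$. By (F1), $c$ covers alarms of at most one root cause $g$. There are two cases:

- If $c$ does not cover $a(g,0)$, then it covers at most $K+Q'<k$ alarms.
- If $c$ covers $a(g,0)$, then (F2) shows that it covers exactly $k-K$ alarms from step 1. By Lemma 3(ii), it covers fewer than $K$ alarms from step 2.

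In neither case is $c$ frequent. Thus, every $\varepsilon$-solution has level greater than $\alpha t$.

The level of the output therefore decides the disjointness problem. The players can simulate an algorithm with $p$ passes and $S$ bits by handing on its memory, which takes $O(pKS)$ bits in total. It follows that $pKS=\Omega(rQ'/K)$. Using Lemma 3(i) and $K\le2D$, we conclude that

$$S=\Omega\Big(\frac m{pk}\min\Big\{\frac k{K^2},\frac{b^n}{DK}\Big\}\Big)=\Omega\Big(\frac M{pDK}\Big).\qquad\square$$

### 4.3. Discussion

**Selection heuristics.** Theorem 1 bounds the advantage that any heuristic can have over the urn rule.

**Corollary 1** *Let $0<\varepsilon\le1$, $h=\lceil(n/\varepsilon)\ln(n+1)\rceil$, $k\ge\max\{4K,b^n\}$, and $m=2k$. Consider an algorithm with $p$ passes and $S$ bits that always returns a frequent alarm. On some balanced instance, it returns an $\varepsilon$-solution with probability at most*

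$$O\big(pS\,n^3\log^2(h+1)\big)\cdot(1+1/\varepsilon)^{-(n-1)}.$$

*Proof:* Let $\rho>0$ be its least success probability. We run $\lceil2/\rho\rceil$ copies in parallel and keep an output of least level. This succeeds with probability at least $2/3$, so Theorem 1(b) gives $\rho=O(pSDK\,b^{-n})$. Now use Lemma 1(i) and $DK=O(n^3\log^2(h+1)/\varepsilon)$. □

**Slightly smaller clusters.** The hard logs exploit the exact value of $k$, whereas an analyst might accept a somewhat smaller cluster. For a balanced instance and an integer $1\le R\le k$, call an alarm an *$R$-relaxed solution* if it has level at most $\alpha\cdot\mathrm{OPT}$ and covers more than $k-R$ alarms. Put

$$M_R:=\min\{m/R,\ (m/k)\,b^n\},\qquad\Gamma:=\prod_i|T_i|.$$

**Theorem 4** *(a) If $\varepsilon\ge1$, then an $R$-relaxed solution of a balanced instance can be found with two passes and $M_R\cdot\mathrm{poly}(n,h,\log\Gamma)$ words.*

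*(b) If $R$ divides $k$ and $4KR\le k\le m/2$, then for every $\varepsilon\ge0$, finding one with $p$ passes requires $\Omega(M_R/(pDK))$ bits in the worst case.*

*Proof:* For (b), apply Theorem 1(b) with $k/R$ and $\lfloor m/R\rfloor$, and repeat every alarm $R$ times. An alarm that covers more than $k-R$ copies covers at least $k/R$ originals.

For (a), by Theorem 1(a), it suffices to achieve the term $m/R$. In the first pass, we sample $\lceil3m/k\rceil$ *seeds* and, independently, $Z:=\lceil28(m/R)\ln(20\Gamma^2)\rceil$ further alarms. For $A\subseteq\mathcal L$, let $\hat f(A)$ be $|\mathcal L|/Z$ times the number of these $Z$ alarms that lie in $A$. By Bernstein's inequality,

$$\big|\hat f(A)-|A|\big|\le|A|/3+R/4\tag{5}$$

fails with probability at most $2e^{-ZR/(28m)}$. With probability at least $0.9$, it therefore holds for all sets $A=\mathcal L(c)\setminus\mathcal L(c')$, of which there are at most $\Gamma^2$.

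For each seed and each $t\le D$, consider the generalizations of the seed that have level at most $t$. Among them, let $c_1$ maximize $\hat f(\mathcal L(c_1))$, and let $c_2$ maximize $\hat f(\mathcal L(c_2)\setminus\mathcal L(c_1))$. The cover of $\{c_1,c_2\}$ is a *candidate*. It has level at most $2t$, because both alarms generalize the same seed. The second pass counts the alarms under each candidate. We return a candidate of least level among those that cover more than $k-R$ alarms.

With probability at least $1-e^{-3}$, some seed lies in $\mathcal L(c^*)$, where $c^*$ is optimal. Consider this seed and $t=\mathrm{OPT}$, and let $E:=\mathcal L(c^*)\setminus\mathcal L(c_1)$. By the choice of $c_1$ and $c_2$, both $\mathcal L(c_1)\setminus\mathcal L(c^*)$ and $\mathcal L(c_2)\setminus\mathcal L(c_1)$ have an estimate of at least $\hat f(E)$. By (5), each of them contains at least $|E|/2-3R/8$ alarms. The candidate therefore covers at least

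$$k-|E|+2\big(|E|/2-3R/8\big)>k-R$$

alarms, and its level is at most $2\,\mathrm{OPT}$. □

In particular, for ratios of two or more, a relative shortfall $\sigma=R/k$ replaces $b^n$ by $\min\{b^n,1/\sigma\}$. On balanced instances, a constant relative shortfall thus removes the exponential memory cost. This concerns memory only, since the algorithm above searches its sample exhaustively.

## 5. Conclusion & Future Work

This paper has determined, up to polynomial factors, the memory needed to approximate alarm clustering in a few passes. The answer is governed by a single base $b(\varepsilon,h)$, and random generalization attains it. In the worst case, a better selection heuristic cannot lower this base. This is compatible with the good experience reported in [12], as our hard logs are adversarial and our polynomial factors are large for small $n$.

Three questions remain open:

- Theorem 2 concerns exact algorithms. For fixed $\varepsilon>0$, is $b(\varepsilon,h)$ also the optimal base for running time when memory is unlimited?
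- Is the lower bound of Theorem 4 tight for ratios below two?
- Does Theorem 1(b) remain true if the alarms arrive in random order?

## A. Time Complexity of Exact Clustering

This appendix proves Theorem 2. We use the taxonomy of Section 4.1 with $r=1$, which is binary.

A list of vectors in $V$ defines a *counting function* $F$, where $F(y)$ is the number of members $x$ with $x\le y$. The length of the list is $F(h,\dots,h)$. The constant 1 and each coordinate $y_i=\sum_{j=1}^h[y_i\ge j]$ are counting functions. So are sums and products of counting functions, because $[x\le y]\cdot[x'\le y]=[\max(x,x')\le y]$.

*Proof:* Fix a block size $d$, depending only on $h$ and $\gamma$, so large that

$$\beta:=\Big\lfloor\log_2\frac{(h+1)^d}{dh+1}\Big\rfloor\ge(1-\gamma/2)\,d\log_2(h+1).$$

For some $u\ge1$, at least $2^\beta$ vectors of $\{0,\dots,h\}^d$ have sum $u$. Fix a map from these vectors onto $\{0,1\}^\beta$.

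Consider a formula with $v>\beta$ variables and clauses of bounded width. The reduction has five steps:

(1) Split the variables into $N:=\lceil v/\beta\rceil$ groups of at most $\beta$, and assign a block of $d$ attributes to each group. Thus, $n=dN$. Let $s_j(y)$ be the sum of $y$ over block $j$. A block of sum $u$ encodes an assignment to its group.

(2) For a clause $\varphi$, let $J_\varphi$ be the set of blocks of its variables. The list of $\prod_{j\in J_\varphi}(1+s_j)^d$ contains every vector that is zero outside these blocks. Among these vectors, consider those that have sum $u$ on each block of $J_\varphi$ and encode an assignment falsifying $\varphi$. Remove one copy of each, and call the resulting counting function $P_\varphi$.

(3) Put $P:=\sum_\varphi P_\varphi$ and $W:=P(h,\dots,h)+1$, and define

$$F:=W\sum_{j<j'}s_js_{j'}+P,\qquad\theta:=W\binom N2u^2+\sum_\varphi(1+u)^{d|J_\varphi|}.$$

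(4) Let $\Lambda$ be the length of the list of $F$. The log consists of $a(1,x)$ for each $x$ in this list, together with $\Lambda$ further copies of $a(1,0)$. Put $k:=\Lambda+\theta$.

(5) Declare the formula satisfiable if and only if $k\le|\mathcal L|$ and $\mathrm{OPT}\le Nu$.

To justify step 5, note that $k>\Lambda$, so every frequent alarm covers $a(1,0)$. By (F2), a frequent alarm of level at most $Nu$ exists if and only if $F(y)\ge\theta$ for some $y$ with $|y|\le Nu$.

For $|y|\le Nu$, the Cauchy–Schwarz inequality gives

$$\sum_{j<j'}s_js_{j'}\le\frac{N-1}{2N}\,|y|^2\le\binom N2u^2,$$

with equality throughout if and only if all $s_j$ equal $u$. If equality fails, then the first term of $F$ loses at least $W>P(y)$, so $F(y)<\theta$.

If equality holds, then a vector removed for $\varphi$ in step 2 lies below $y$ exactly when it agrees with $y$ on the blocks of $J_\varphi$. Hence, $F(y)$ equals $\theta$ minus the number of clauses that the encoded assignment falsifies. Since every assignment has an encoding, step 5 is correct.

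For each fixed clause width, the log has size polynomial in $v$ and can be built in polynomial time. Moreover, $k\ge|\mathcal L|/2$. An algorithm as in Theorem 2 would therefore decide satisfiability in time

$$(h+1)^{(1-\gamma)dN}\,v^{O(1)}\le2^{v(1-\gamma)/(1-\gamma/2)}\,v^{O(1)}.$$

The constant $(1-\gamma)/(1-\gamma/2)$ is less than one and does not depend on the clause width. This contradicts SETH. □
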